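# Moment-Solvable Polynomial SDEs Are Projections of Linear SDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feng, An, Zhan and Xu asked when the moments of a stochastic differential equation (SDE) with polynomial drift and diffusion can be computed exactly. They gave a sufficient block-triangular condition, called pro-solvability. We give a necessary and sufficient one. Call such an SDE moment-solvable if, for every compactly supported initial law, every moment is finite, continuous in time, and satisfies some algebraic differential equation for small times. We prove that an SDE is moment-solvable if and only if it becomes linear after finitely many polynomials are adjoined to its state. If the dimension is at most two, or if a Hörmander-type rank condition holds everywhere, this is equivalent to pro-solvability after a polynomial change of coordinates. That equivalence fails in dimension three without the rank condition. For rational coefficients, moment-solvability is decidable.

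## 1 Introduction

Moments are a basic tool in the analysis and verification of stochastic dynamical systems. For an SDE with polynomial coefficients, Itô's formula expresses the derivative of each moment through other moments. If this hierarchy closes after finitely many steps, the moments solve a linear ordinary differential equation (ODE) and can be written down exactly.

Feng, An, Zhan and Xu [1] showed that the hierarchy closes for *pro-solvable* SDEs, whose coefficients have a block-triangular form, and asked for criteria beyond this class. There are three reasons why the class of SDEs with explicit moments could be much larger. Triangularity depends on the coordinates. An explicit formula need not come from a linear ODE at all. Finally, averaging over the noise could cancel nonlinear terms, so that the moments are simple although the paths are not. For moments up to any fixed order, this cancellation does occur (Sect. 6).

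In this paper, we show that it cannot occur for all moments together. Suppose that every moment has a closed form for every compactly supported initial law, where any differentially algebraic function is accepted as a closed form. Then the solution is, path by path, a projection of the solution of a finite-dimensional linear SDE.

Our contributions are the following.

- We prove a dichotomy for SDEs with finite moments. A given moment either belongs to a finite closed linear system, or satisfies no algebraic differential equation near time zero for a generic initial law on a ball. (Sect. 3)
- We prove that an SDE is moment-solvable exactly when it has a linear lift. For SDEs with finite moments, this is also equivalent to all moments being polynomials in the initial state. (Sects. 4.1 and 4.2)
- We prove that pro-solvability is necessary, up to a polynomial change of coordinates, for nondegenerate SDEs and in dimension at most two. (Sect. 4.3)
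- We deduce that moment-solvability is decidable for rational coefficients. (Sect. 5)

**Related work.** The closest work is [1]. Sufficient conditions of a similar kind are known for reaction networks [2]. The theory of polynomial processes [3, 4] assumes that the generator does not raise degrees, and [4] brings further models into this class by enlarging the state. We assume no degree bound, and prove that enlarging the state is the only mechanism when the diffusion matrix $\sigma$ is polynomial.

Without noise, linear lifts are studied under the names of polynomial flows [5, 6] and super-linearization [7]. There the generator is a derivation, so closure of the first moments already gives a lift. Belabbas [8] characterizes the families of vector fields that have a common lift. Our main step is to obtain such a common lift from information about a single second-order operator. Kraft and Zaidenberg [9, Thm. D] triangulate unipotent groups with a dense orbit in affine space. The last step of our normal form proof is an equivariant version of their result.

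## 2 Problem Formulation

We write $\mathbb R[x]=\mathbb R[x_1,\dots,x_n]$ and use multi-index notation $x^\alpha$. A linear operator $L$ on $\mathbb R[x]$ is *locally finite* if $f,Lf,L^2f,\dots$ span a finite-dimensional space for every $f$. Polynomial vector fields are identified with derivations of $\mathbb R[x]$.

**Stochastic differential equations.** Throughout, we consider

$$dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t, \tag{1}$$

where $b:\mathbb R^n\to\mathbb R^n$ and $\sigma:\mathbb R^n\to\mathbb R^{n\times m}$ are polynomial, and $X_0$ is independent of the Brownian motion $W$. Let $\mathcal A$ be the generator, and put

$$V_k=\sum_i\sigma_{ik}\,\partial_i\quad(1\le k\le m),\qquad V_0=\mathcal A-\tfrac12\sum_{k=1}^m V_k^2 .$$

The Stratonovich drift $V_0$ is again a polynomial vector field. For $f\in\mathbb R[x]$,

$$df(X_t)=\mathcal Af(X_t)\,dt+\sum_{k=1}^m V_kf(X_t)\,dW^k_t, \tag{2}$$

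$$\mathcal A(f^2)-2f\,\mathcal Af=\sum_{k=1}^m(V_kf)^2. \tag{3}$$

**Moments.** We write $\mathbb E_\mu$ for the expectation when $X_0$ has law $\mu$, and $P_tf(x)=\mathbb E_x[f(X_t)]$. The SDE *has finite moments* if it does not explode from any initial state and

$$\sup_{t\le T,\ |x|\le R}\mathbb E_x|X_t|^p<\infty\qquad\text{for all }p,T,R>0 .$$

**Closed forms.** The definition of moment-solvability in [1] asks for an "explicit function". We make this precise in a generous way. A function $h$ is *differentially algebraic* if it is smooth on some interval $(0,\varepsilon)$ and satisfies there an equation
$$Q(t,h,h',\dots,h^{(r)})=0$$
with $Q$ a nonzero real polynomial. This covers elementary functions and their iterated integrals, as well as Bessel, hypergeometric and elliptic functions. It includes the *exponential polynomials* $\sum_jp_j(t)e^{\lambda_jt}$, where $p_j\in\mathbb C[t]$ and $\lambda_j\in\mathbb C$.

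**Definition 1 (Moment-solvable SDE).** SDE (1) is *moment-solvable* if, for every compactly supported initial law $\mu$, it does not explode, and every moment $t\mapsto\mathbb E_\mu[X_t^\alpha]$ exists, is continuous on $[0,\infty)$, and is differentially algebraic.

The equation $Q$ and the interval may depend on $\mu$ and $\alpha$. Random initial states matter here. The equation $dX_t=-X_t^3dt$ has the explicit solution $x/\sqrt{1+2tx^2}$ from each point $x$, but Theorem 1 shows that it is not moment-solvable.

> **Characterization Problem.** Determine all moment-solvable SDEs (1), and decide from $b$ and $\sigma$ whether a given SDE is one of them.

## 3 Reduction of Moment-Solvability to Moment Closure

In this section, we show that closed forms for all compactly supported initial laws can only come from finite linear systems. We first record Dynkin's formula in the form we need.

**Lemma 1.** *Suppose that (1) has finite moments, and let $\mu$ have compact support. For $f\in\mathbb R[x]$, the function $\mathbb E_\mu[f(X_t)]$ is smooth on $[0,\infty)$, with $j$-th derivative $\mathbb E_\mu[\mathcal A^jf(X_t)]$. On any finite-dimensional $\mathcal A$-invariant space of polynomials, $P_t=e^{t\mathcal A}$.*

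*Proof.* The stochastic integrals in (2) are square-integrable martingales. Hence
$$\mathbb E_\mu[f(X_t)]=\mu(f)+\int_0^t\mathbb E_\mu[\mathcal Af(X_s)]\,ds,$$
with a locally bounded integrand. Iterating gives the first claim. On a finite-dimensional invariant space these identities form a linear ODE, which gives the second. ∎

**Theorem 1 (Dichotomy).** *Suppose that (1) has finite moments. Let $f\in\mathbb R[x]$, and let $B$ be a closed ball of positive radius.*

1. *If the polynomials $\mathcal A^jf$ span a finite-dimensional space, then $\mathbb E_\mu[f(X_t)]$ is an exponential polynomial for every law $\mu$ on $B$.*
2. *Otherwise, $\mathbb E_\mu[f(X_t)]$ is not differentially algebraic for all $\mu$ in a weakly dense $G_\delta$ set of laws on $B$.*

*Proof.* Part 1 follows from Lemma 1. For part 2, put $g_j=\mathcal A^jf$. The $g_j$ are linearly independent, since any relation would make their span finite-dimensional. Then $1,g_0,g_1,\dots$ are also independent, as one sees by applying $\mathcal A$ to a relation.

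*Step 1: for generic $\mu$, the numbers $\mu(g_j)$ are algebraically independent over $\mathbb Q$.* For a nonzero $R\in\mathbb Q[z_0,\dots,z_s]$, let $N_R$ be the closed set of laws on $B$ with $R(\mu(g_0),\dots,\mu(g_s))=0$. The vectors $(\mu(g_0),\dots,\mu(g_s))$ form a convex set that lies in no affine hyperplane. This set has interior points, so some law $\nu$ is outside $N_R$.

On the segment from any $\mu$ to $\nu$, the value of $R$ is a nonzero polynomial in the segment parameter. Thus $N_R$ is nowhere dense. The laws on $B$ form a compact metrizable space, so Baire's theorem proves the claim.

*Step 2: such a $\mu$ gives no differential equation.* The idea of using the arithmetic of Taylor coefficients goes back to Ritt and Gourin [10]. By Lemma 1, the Taylor series of the moment at $0$ is $y=\sum_j\mu(g_j)t^j/j!$. If the moment is differentially algebraic, then $y$ formally satisfies a nonzero equation $Q(t,y,\dots,y^{(r)})=0$. Choose $Q(t,u_0,\dots,u_r)$ of least total degree in the $u_i$. Some $\partial Q/\partial u_i$ is then nonzero at $y$, so

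$$\sum_{i=0}^r\frac{\partial Q}{\partial u_i}(t,y,\dots,y^{(r)})\,z^{(i)}=0 \tag{4}$$

is a nontrivial linear equation. Its solutions in $\mathbb R[[t]]$ form a space of dimension at most $r$.

Let $K$ be the field generated by the coefficients of $Q$, and let $F$ be generated over $K$ by those of $y$. Since $K$ is finitely generated, Step 1 provides $r+1$ coefficients of $y$ that are algebraically independent over $K$. Choose $K$-derivations $\delta_0,\dots,\delta_r$ of $F$ dual to them, and apply these to power series coefficientwise. Then $\delta_0y,\dots,\delta_ry$ are $r+1$ linearly independent solutions of (4), a contradiction. ∎

**Corollary 1.** *If (1) is moment-solvable, then it has finite moments and $\mathcal A$ is locally finite.*

*Proof.* If the moment bound fails, there are an integer $p$ and a bounded sequence $(t_j,x_j)$ with $\mathbb E_{x_j}|X_{t_j}|^{2p}\ge4^j$. For $\mu=\sum_{j\ge1}2^{-j}\delta_{x_j}$ we get $\mathbb E_\mu|X_{t_j}|^{2p}\ge2^j$, which contradicts continuity. Now apply Theorem 1 to each monomial. ∎

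There is also a criterion that uses only deterministic initial states.

**Lemma 2.** *Suppose that (1) has finite moments and that $P_tf$ is a polynomial for all $f\in\mathbb R[x]$ and $t\ge0$. Then $\mathcal A$ is locally finite.*

*Proof.* Fix $f$ and $\varepsilon>0$. A finite-dimensional space of functions is closed under pointwise limits, so the sets $\{t:\deg P_tf\le d\}$ are closed. By Baire's theorem, one of them contains a neighbourhood of some $s\in(0,\varepsilon)$. All the polynomials $P_s\mathcal A^jf=\partial_t^jP_tf|_{t=s}$ then have degree at most $d$. Hence $P_s\,q(\mathcal A)f=0$ for some nonzero univariate polynomial $q$. By the Markov property,

$$q(\partial_t)P_tf=P_{t-s}P_s\,q(\mathcal A)f=0\qquad(t\ge s). \tag{5}$$

Thus $t\mapsto P_tf(x)$ is analytic on $(\varepsilon,\infty)$. Since $\varepsilon$ was arbitrary, it is analytic on $(0,\infty)$. Therefore (5) extends to all $t>0$, and letting $t\to0$ gives $q(\mathcal A)f=0$. ∎

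## 4 The Class of Moment-Solvable SDEs

We state the characterization in Sect. 4.1, prove it in Sect. 4.2, and compare it with pro-solvability in Sect. 4.3.

### 4.1 Linear lifts

**Definition 2 (Linear lift).** A *linear lift* of (1) is a finite-dimensional space $\mathcal E\subset\mathbb R[x]$ that contains $1,x_1,\dots,x_n$ and is invariant under $\mathcal A,V_1,\dots,V_m$. Equivalently, it contains these polynomials and is invariant under $V_0,\dots,V_m$.

Let $\Phi$ be a basis of $\mathcal E$ that begins with $x_1,\dots,x_n$. By (2), the process $Z_t=\Phi(X_t)$ satisfies

$$dZ_t=C_0Z_t\,dt+\sum_{k=1}^mC_kZ_t\,dW^k_t \tag{6}$$

with constant matrices $C_k$. Its first $n$ components are $X_t$.

**Example 1.** Consider the following SDE with additive noise:

$$dX_1=(X_2+X_1^2)\,dt+dW^1,\qquad dX_2=-2X_1(X_2+X_1^2)\,dt+dW^2 .$$

It is not pro-solvable. The monomial closure procedure of [1] diverges on $x_1$, because $\mathcal Ax_1^j$ contains $jx_1^{j+1}$. However, $Y=X_2+X_1^2$ satisfies

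$$dX_1=Y\,dt+dW^1,\qquad dY=dt+2X_1\,dW^1+dW^2 .$$

So the polynomials of degree at most two in $x_1$ and $x_2+x_1^2$ form a linear lift.

**Theorem 2 (Characterization).** *For SDE (1), the following are equivalent.*

- (a) *It is moment-solvable.*
- (b) *It has finite moments, and $\mathbb E_x[X_t^\alpha]$ is a polynomial in $x$ for all $\alpha$ and $t$.*
- (c) *It has finite moments, and $\mathcal A$ is locally finite.*
- (d) *It has a linear lift.*

*In this case, every moment is an exponential polynomial whenever the initial law has moments of all orders.*

### 4.2 Moment-solvable SDEs have linear lifts

A finite-dimensional $\mathcal A$-invariant space need not be invariant under the noise fields $V_k$. The idea is to take the space of *all* polynomials whose mean square grows at a prescribed rate in the initial state. Jensen's inequality and the carré du champ identity (3), both standard in the theory of Markov semigroups [11], then give the invariance.

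**Lemma 3.** *Assume (c). For $d\in\mathbb N$, put*

$$\mathcal H_d=\{h\in\mathbb R[x]:\deg P_th\le2d\text{ for all }t\ge0\},\qquad \mathcal E_d=\{f\in\mathbb R[x]:f^2\in\mathcal H_d\}.$$

*Then $\mathcal E_d$ is a vector space of polynomials of degree at most $d$, and it is invariant under $\mathcal A,V_1,\dots,V_m$.*

*Proof.* By Lemma 1, $P_t$ maps polynomials to polynomials. Taking $t=0$ shows that elements of $\mathcal H_d$ have degree at most $2d$, and hence that elements of $\mathcal E_d$ have degree at most $d$. The vector space $\mathcal H_d$ is invariant under every $P_s$ by the semigroup property. It is finite-dimensional, so it is also invariant under $\mathcal A=\lim_{s\downarrow0}(P_s-I)/s$.

We use the following domination property for polynomials $g,h$:

$$0\le g\le h\text{ on }\mathbb R^n\ \text{ and }\ h\in\mathcal H_d\quad\Longrightarrow\quad g\in\mathcal H_d. \tag{7}$$

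Indeed, $0\le P_tg\le P_th$ on $\mathbb R^n$. Restricting to a ray on which the top-degree form of $P_tg$ does not vanish gives $\deg P_tg\le\deg P_th$.

Since $(f+g)^2\le2f^2+2g^2$, property (7) shows that $\mathcal E_d$ is a vector space. By polarization,

$$f,g\in\mathcal E_d\quad\Longrightarrow\quad fg\in\mathcal H_d. \tag{8}$$

Let $f\in\mathcal E_d$. Jensen's inequality gives $(P_sf)^2\le P_s(f^2)$, and the right side lies in $\mathcal H_d$. So $P_sf\in\mathcal E_d$ by (7). Differentiating at $s=0$ gives $\mathcal Af\in\mathcal E_d$.

Finally, (3) gives
$$0\le(V_kf)^2\le\mathcal A(f^2)-2f\,\mathcal Af\qquad(1\le k\le m).$$
Here $\mathcal A(f^2)\in\mathcal H_d$ by invariance, and $f\,\mathcal Af\in\mathcal H_d$ by (8). Hence $V_kf\in\mathcal E_d$ by (7). ∎

*Proof of Theorem 2.* Corollary 1 gives (a)⇒(c), and Lemma 2 gives (b)⇒(c).

Assume (c). By Lemma 1, the polynomials $P_t|x|^2$ lie in one finite-dimensional space. So $|x|^2\in\mathcal H_d$ for some $d$. Then $\mathcal E_d$ contains $1$ and, by (7), every $x_i$. It is a linear lift by Lemma 3.

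Assume (d). Up to the explosion time, $\Phi(X_t)$ agrees with the solution of the linear SDE (6). Hence (1) does not explode and has finite moments. The span of the $j$-fold products of elements of $\mathcal E$ is finite-dimensional and contains all polynomials of degree at most $j$. It is invariant under the derivations $V_0,\dots,V_m$, and therefore under $\mathcal A$. This proves (c).

Lemma 1 now gives $P_tf=e^{t\mathcal A}f$, which proves (b). Integrating this identity against the initial law proves (a) and the last assertion. ∎

The proof also determines the degree of the lift.

**Corollary 2.** *Let (1) be moment-solvable, and let $2d=\max_{t\ge0}\deg_x\mathbb E_x|X_t|^2$.*

1. *There is a linear lift consisting of polynomials of degree at most $d$, and $d$ is the least such bound.*
2. *The solution has a version in which the map $X_0\mapsto X_t$ is almost surely polynomial, of degree at most $d$, for all $t$.*
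3. *Each of $V_0,\dots,V_m$ is locally finite and has constant divergence.*

*Proof.* The space $\mathcal E_d$ is a lift. For any lift, $X_t$ consists of the first $n$ components of $M_t\Phi(X_0)$, where $M_t$ is the fundamental matrix of (6). This gives part 2. It also gives $2d\le2\deg\Phi$, which completes part 1.

Each $V_k$ preserves the spaces of products used above, so it is locally finite. Its flow therefore consists of polynomial maps with polynomial inverses. Their Jacobian determinants are constant in $x$, and differentiating at time zero gives part 3. ∎

### 4.3 Pro-solvable coordinates

Following [1], an SDE in variables $y$ is *pro-solvable* if the variables split into ordered blocks $y^{(1)},\dots,y^{(r)}$ such that the drift and diffusion coefficients of each variable in block $p$ lie in

$$\mathcal F_p=\operatorname{span}(y^{(p)})+\mathbb R[y^{(1)},\dots,y^{(p-1)}].$$

A *polynomial change of coordinates* is a polynomial bijection of $\mathbb R^n$ with polynomial inverse. We call (1) *nondegenerate* if the Lie algebra generated by $V_0,\dots,V_m$ spans $\mathbb R^n$ at every point. This holds if $\sigma\sigma^\top$ is everywhere invertible, and more generally if Hörmander's condition holds everywhere.

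**Theorem 3 (Normal form).** *Suppose that (1) is nondegenerate or that $n\le2$. Then (1) is moment-solvable if and only if it is pro-solvable after a polynomial change of coordinates.*

Besides the Levi and Iwasawa decompositions, the proof uses two known facts.

- **(F1)** If a connected Lie group $G$ acts transitively on a Euclidean space, then every stabilizer $H$ contains a maximal compact subgroup of $G$. Indeed, $H\hookrightarrow G$ is a homotopy equivalence, and so is an inclusion $K_H\subset K_G$ of maximal compact subgroups. These are closed connected manifolds, so they have equal dimension and coincide.
- **(F2)** A homogeneous variety under a split solvable algebraic group over a field is isomorphic, over that field, to some $\mathbb A^j\times(\mathbb A^1\setminus\{0\})^a$. This is Rosenlicht's theorem; see [12, Thm. 1].

*Proof.* Suppose the SDE is pro-solvable in coordinates $y$. Give the blocks rapidly increasing positive weights, as in [1]. Then $\mathcal A$ and the $V_k$ do not increase the weighted degree. The polynomials whose weighted degree is below a large bound form a linear lift, and Theorem 2 applies.

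Conversely, let the SDE be moment-solvable, and let $\mathcal E$ be a linear lift. Let $\mathbf G$ be the identity component of the group of polynomial automorphisms of $\mathbb C^n$ that preserve $\mathcal E\otimes\mathbb C$. The latter group is the stabilizer of the closed subvariety $\Phi(\mathbb C^n)$ in a general linear group. So $\mathbf G$ is a linear algebraic group over $\mathbb R$, and it contains the flows of $V_0,\dots,V_m$.

It suffices to find real coordinates in which these flows preserve every $\mathcal F_p$. Then the $V_k$ and $\mathcal A$ preserve $\mathcal F_p$, and (2) gives pro-solvability.

*Case 1: the SDE is nondegenerate.* Let $\mathbf U$ be the unipotent radical of $\mathbf G$, and let $\mathbf H$ be the stabilizer of $0$.

*Step 1: $\mathbf G(\mathbb C)$ is transitive on $\mathbb C^n$.* All orbits of the Lie group $G=\mathbf G(\mathbb R)^\circ$ in $\mathbb R^n$ are open, so $G$ is transitive on $\mathbb R^n$. By (F1), a maximal compact subgroup $K$ of $G$ fixes $0$. The Iwasawa decomposition of a Levi factor gives $G=\mathbf B(\mathbb R)^\circ K$, where $\mathbf B\supset\mathbf U$ is split solvable over $\mathbb R$.

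The orbit $O=\mathbf B\cdot0$ therefore contains $\mathbb R^n$. So it is Zariski open, and its set of real points is exactly $\mathbb R^n$. By (F2), $O\cong\mathbb A^{n-a}\times(\mathbb A^1\setminus\{0\})^a$ over $\mathbb R$. Since $\mathbb R^n$ is connected, $a=0$. An injective polynomial self-map of $\mathbb C^n$ is surjective (Ax–Grothendieck), so $O(\mathbb C)=\mathbb C^n$.

*Step 2: $\mathbf G=\mathbf U\mathbf L$ with $\mathbf L$ reductive and fixing $0$.* By Step 1 and (F1), $\mathbf H(\mathbb C)$ contains a maximal compact subgroup of $\mathbf G(\mathbb C)$. The image of that subgroup is Zariski dense in the reductive group $\mathbf G/\mathbf U$. So $\mathbf H$ maps onto $\mathbf G/\mathbf U$, and its unipotent radical maps trivially. A Levi subgroup $\mathbf L$ of $\mathbf H$ defined over $\mathbb R$ therefore satisfies $\mathbf G=\mathbf U\mathbf L$. In particular, $\mathbf U$ is transitive.

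*Step 3: the coordinates.* Let $\mathbf U=\mathbf U_1\supset\dots\supset\mathbf U_{r+1}=1$ be the lower central series, and put $\mathbf S_p=\mathbf U_p(\mathbf U\cap\mathbf H)$. Since $[\mathbf U,\mathbf U_p]\subset\mathbf U_{p+1}$, the group $\mathbf S_{p+1}$ is normal in $\mathbf S_p$, and the quotient is a vector group.

All these groups are normalized by $\mathbf L$. By complete reducibility, we can choose an $\mathbf L$-stable complement $\mathfrak m_p$, defined over $\mathbb R$, to $\operatorname{Lie}(\mathbf U_p\cap\mathbf S_{p+1})$ in $\operatorname{Lie}\mathbf U_p$. The map $(y,s)\mapsto\exp(y)s$ is an isomorphism of varieties $\mathfrak m_p\times\mathbf S_{p+1}\to\mathbf S_p$. Hence

$$(y^{(1)},\dots,y^{(r)})\longmapsto\exp(y^{(1)})\cdots\exp(y^{(r)})\cdot0,\qquad y^{(p)}\in\mathfrak m_p,$$

is a polynomial change of coordinates. We discard empty blocks.

The group $\mathbf L$ acts linearly on each block. The quotient $\mathbf U/\mathbf S_{p+1}$ has coordinates $y^{(1)},\dots,y^{(p)}$, and $\mathbf U_{p+1}$ acts trivially on it. On this quotient, $\exp(\mathfrak m_p)$ therefore commutes with $\mathbf U$ and acts by the translations of $y^{(p)}$. It follows that each element of $\mathbf U$ adds to $y^{(p)}$ a polynomial in the earlier blocks. Thus $\mathbf G$ preserves every $\mathcal F_p\otimes\mathbb C$.

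*Case 2: $n\le2$.* For $n=1$, all polynomial automorphisms are affine. For $n=2$, the Jung–van der Kulk theorem presents the group of real polynomial automorphisms as the amalgamated product of the affine and triangular groups. The degree of a reduced word is the product of the degrees of its factors [13, §2].

The elements of $\mathbf G(\mathbb R)$ have bounded degree, hence bounded word length. A subgroup of bounded length in an amalgamated product is conjugate into a factor [14, Ch. I, §4.3]. The affine group preserves the spaces $\mathcal F_p$ for one block, and the triangular group preserves them for two blocks. ∎

**Example 2.** The hypothesis of Theorem 3 cannot be dropped. Bass [15] showed that the locally nilpotent field

$$V=(x_1x_3+x_2^2)(-2x_2\,\partial_1+x_3\,\partial_2)$$

is not triangular in any polynomial coordinates. The Stratonovich equation $dX=V(X)\circ dW$ has $V_0=0$ and $V_1=V$, so it has a linear lift.

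Suppose it were pro-solvable in some coordinates. Then $V$ would act nilpotently on each quotient $\mathcal F_p/\mathbb R[y^{(1)},\dots,y^{(p-1)}]$. Linear changes within the blocks would make $V$ triangular, a contradiction.

## 5 Deciding Moment-Solvability

Theorem 2 gives a complete procedure for exact moment computation.

> **Algorithm 1 (Construction of the smallest linear lift).**
> 1. Set $\mathcal E\leftarrow\operatorname{span}(1,x_1,\dots,x_n)$.
> 2. Replace $\mathcal E$ by $\mathcal E+\mathcal A\mathcal E+V_1\mathcal E+\dots+V_m\mathcal E$ until the dimension stops growing.
> 3. Return a basis $\Phi$ and the matrices of (6).

By Theorem 2, Algorithm 1 terminates if and only if the SDE is moment-solvable. Its termination also certifies non-explosion and the existence of all moments.

To detect the negative case, we use two facts about vector fields. The first is a theorem of Belabbas [8, Thm. A and Cor. A′]. Let $\mathfrak g$ be a finitely generated Lie algebra of derivations of a finitely generated commutative algebra over a field of characteristic zero. If every element of $\mathfrak g$ is locally finite, then every element of the algebra lies in a finite-dimensional $\mathfrak g$-invariant subspace.

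The second is a test for a single field. Van den Essen [6] gave one in the plane. Appendix A derives the version needed here from a theorem of Scanlon.

**Lemma 4.** *It is decidable whether a derivation of $\mathbb Q[x]$ is locally finite.*

**Theorem 4.** *It is decidable whether an SDE (1) with rational coefficients is moment-solvable.*

*Proof.* Run Algorithm 1. In parallel, enumerate the Lie algebra generated over $\mathbb Q$ by $V_0,\dots,V_m$, and test each element with Lemma 4.

If a lift exists, Algorithm 1 terminates and every element passes the test. If no lift exists, Belabbas's theorem shows that some element fails. So exactly one of the two searches succeeds, and Theorem 2 gives the answer. ∎

**Complexity analysis.** Let $d$ be as in Corollary 2. Algorithm 1 stays inside $\mathcal E_d$, so it stops within $\binom{n+d}{n}$ rounds. All moments of order at most $j$ belong to one linear system of dimension at most $\binom{n+dj}{n}$. Thus the bound $O(j^n)$, obtained in [1] for a fixed pro-solvable SDE, holds for every fixed moment-solvable SDE. We give no running-time bound for the negative case.

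## 6 Case Studies

**A solvable system that is not triangular.** Start Example 1 at the origin. Then $\mathbb E[Y]=t$ and $\mathbb E[X_1]=t^2/2$. With $y=x_2+x_1^2$, we have

$$\mathcal Ax_1^2=2x_1y+1,\qquad\mathcal A(x_1y)=y^2+3x_1,\qquad\mathcal Ay^2=4x_1^2+2y+1 .$$

So $u=\mathbb E[X_1^2]$ satisfies $u'''=8u+10t+2$, with $u(0)=u''(0)=0$ and $u'(0)=1$. Hence

$$\mathbb E[X_1(t)^2]=\tfrac{11}{24}e^{2t}+e^{-t}\Big(\tfrac{3\sqrt3}{8}\sin\sqrt3t-\tfrac5{24}\cos\sqrt3t\Big)-\tfrac{5t+1}{4}.$$

**Langevin dynamics.** The equation $dX=-\nabla U(X)\,dt+dW$ with polynomial $U$ is moment-solvable exactly when $\deg U\le2$.

To see this, suppose $\deg U=\ell+1\ge3$. Let $U_*$ be the top-degree form of $U$, and let $e$ maximize $|U_*|$ on the unit sphere. The field $-\nabla U_*$ is tangent to the line $\mathbb Re$, where it equals $cs^\ell\partial_s$ with $c\ne0$. Hence $V_0^j\langle e,x\rangle$ has degree $1+j(\ell-1)$ for all $j$. So $V_0$ is not locally finite, and Corollary 2 excludes moment-solvability.

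For the double-well model of [1], Theorem 1 says more. The model has finite moments and $\deg\mathcal A^jx=2j+1$. So for a generic initial law on an interval, even the mean is not differentially algebraic.

**The benchmark coupled3d.** This system from [1] has a particular fourth moment that closes. Its noise field $x_1(1+x_2)\partial_1$ has nonconstant divergence, so the system is not moment-solvable.

**Closure up to a fixed order.** The next example shows that Theorem 2 needs moments of all orders, in contrast with the deterministic case.

**Proposition 1.** *For every $N\ge1$, there is an SDE (1) on $\mathbb R^3$ with finite moments that is not moment-solvable, although $\mathbb E_x[X_t^\alpha]$ is a polynomial in $(t,x)$ whenever $|\alpha|\le N$.*

*Proof.* Put $M=2N+1$ and $v=(x_1^2+x_2^2)x_3^{2M}$. Define

$$R=x_1\partial_1+x_2\partial_2,\qquad J=x_1\partial_2-x_2\partial_1,\qquad S=MR-x_3\partial_3,$$
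$$\mathcal A=\tfrac v2\,(S^2-S+J^2-R).$$

This is the generator of an SDE (1) with the four noise fields $x_ix_3^MS$ and $x_ix_3^MJ$, for $i=1,2$.

We have $Sv=Jv=0$ and $\mathcal Av=-v^2$, so $v(X_t)$ is nonincreasing. Also $|b|\le Cv|x|$ and $|\sigma|^2\le Cv|x|^2$ for a constant $C$. The usual linear-growth estimates therefore give finite moments. Since $\mathcal A^jv=(-1)^jj!\,v^{j+1}$, the SDE is not moment-solvable.

Let $z=x_1+ix_2$ and $h=z^a\bar z^{\,a'}x_3^c$, and put $s=M(a+a')-c$. Then $\mathcal Ah=q\,vh$, where

$$q=\tfrac12\big[s(s-1)-(a-a')^2-(a+a')\big]\in\mathbb Z .$$

Suppose $a+a'+c\le N$. If $a+a'=0$, then $q=c(c+1)/2\ge0$. Otherwise $s\ge N+1$, and again $q\ge0$. Multiplying $h$ by $v$ lowers $q$ by one. Hence $\mathcal A^{q+1}h=0$, and Lemma 1 gives $P_th=(1+tv)^qh$. These $h$ span the complex polynomials of degree at most $N$. ∎

## 7 Conclusion

For SDEs with polynomial drift and diffusion, closed forms for all moments and all compactly supported initial laws have a single source: a finite-dimensional linear SDE that projects onto the dynamics. For nondegenerate systems, the pro-solvable class of [1] contains every such example up to a polynomial change of coordinates. For rational coefficients, the property is decidable.

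**Limitations.** We require $\sigma$ itself to be polynomial, so square-root diffusions are not covered. We do not classify closed forms for one moment or for one initial state. Conditions (b) and (c) of Theorem 2 include finiteness of moments, and we do not know whether local finiteness of $\mathcal A$ alone implies it.

**Future work.** It would be useful to bound the degree of the lift explicitly in terms of $n$ and the degrees of $b$ and $\sigma$. When only $\sigma\sigma^\top$ is polynomial, one may ask whether closed moments force a lift to a polynomial process in the sense of [3, 4].

## A Proof of Lemma 4

A *contractive field* is a field of characteristic zero with a derivation and a valuation $v$, trivial on $\mathbb Q$, such that $v(a')\ge v(a)$ for all $a$. Its valuation ring and maximal ideal are closed under the derivation.

Scanlon [16] gave recursive axioms for the existentially closed contractive fields. He proved that their theory eliminates quantifiers in the language of differential rings with the relation $v(a)\le v(b)$; see also [17, §1.1 and Thm. 1.4]. The elimination is effective by proof search. Every contractive field embeds in an existentially closed one. On a trivially valued field, $v(a)\le v(b)$ means "$a\ne0$ or $b=0$". We therefore obtain the following.

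> **(QE)** From a quantifier-free formula $\varphi(z,u)$, one can compute a Boolean combination $\chi(u)$ of algebraic differential equations over $\mathbb Q$ with this property. For every differential field $k$ of characteristic zero and every tuple $u$ in $k$, the condition $\chi(u)$ holds if and only if $\varphi(z,u)$ has a solution $z$ in some contractive extension of the trivially valued field $k$.

Let $D$ be a derivation of $\mathbb Q[x]$. After scaling, we may assume that it has integer coefficients. Let $0\ne f\in\mathbb Q[x]$. First apply (QE) to eliminate $z$ from

$$z_i'=(Dx_i)(z)\quad(1\le i\le n),\qquad v\big(f(z)'-uf(z)\big)>v\big(f(z)\big), \tag{9}$$

and call the result $\chi(u)$. Next, writing $\theta$ for the derivation, apply (QE) to eliminate $\tau$ and $w$ from

$$\theta\tau=\tau,\quad v(\tau)<0,\quad v(w-c)>0,\quad \chi(\lambda+w/\tau)\text{ holds for the derivation }\tau^{-1}\theta. \tag{10}$$

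The last condition is quantifier-free after clearing denominators. Taking $k=\mathbb C$ with the zero derivation, we obtain a computable constructible set $\Sigma(f)$ of pairs $(\lambda,c)\in\mathbb C^2$, defined over $\mathbb Q$.

**Lemma 5.** *Suppose that $D$ is locally finite. Let $q\in\mathbb Q[s]$ be the monic polynomial of least degree with $q(D)f=0$, and let $e(\lambda)\ge0$ be the multiplicity of $\lambda$ in $q$.*

1. *If $(\lambda,c)\in\Sigma(f)$, then $c$ is an integer and $0\le c<e(\lambda)$.*
2. *If $\lambda$ is a root of $q$ of largest modulus, then $(\lambda,e(\lambda)-1)\in\Sigma(f)$.*
3. *The roots of $q$ are algebraic integers of degree at most $3^{n^2}$.*

*Proof.* (1) We first show that $\chi(u)$, in a differential field $(k,\partial)$, implies $q(\partial+u)1=0$. Take $z$ as in (9) and put $y=f(z)$, which is nonzero. Then $q(\partial)y=0$, so $q(\partial+y'/y)1=0$. Since $v(y'/y-u)>0$, the element $q(\partial+u)1$ of $k$ has positive valuation. It is therefore zero.

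Now take a solution of (10). Write $q(s+\lambda)=\sum_{j\ge e}a_js^j$, where $e=e(\lambda)$ and $a_e\ne0$. Apply the previous paragraph with $\partial=\tau^{-1}\theta$ and $u=\lambda+w/\tau$. This gives

$$0=\sum_{j\ge e}a_j\,\tau^{-j}(\theta+w-j+1)\cdots(\theta+w-1)(\theta+w)\,1 .$$

Multiply by $\tau^e$ and reduce modulo the maximal ideal. We get $a_e\prod_{0\le i<e}(c-i)=0$, as required.

(2) The trajectories $z(t)$ of $D$ in $\mathbb C^n$ are exponential polynomials. For a generic initial point, $f(z(t))=\sum_\rho p_\rho(t)e^{\rho t}$, where $\rho$ runs over the roots of $q$ and $\deg p_\rho=e(\rho)-1$.

Order the additive group $\mathbb C$ so that $\lambda$ is the least root. For $\lambda\ne0$, order lexicographically by $(-\operatorname{Re}(\bar\lambda\rho),\operatorname{Im}(\bar\lambda\rho))$. For $\lambda=0$, there is no other root and any group order will do.

On finite sums with coefficients $r_\rho\in\mathbb C(t)$, set $v(\sum r_\rho e^{\rho t})=\min\{\rho:r_\rho\ne0\}$. This valuation makes the fraction field contractive for $d/dt$, and it is trivial on $\mathbb C(t)$. Then (9) holds with $u=\lambda+p_\lambda'/p_\lambda$. So $\chi(u)$ holds in $\mathbb C(t)$.

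Finally, equip $\mathbb C(t)$ with $\theta=t\,d/dt$ and the valuation $-\deg$, which again gives a contractive field. Then (10) holds with $\tau=t$, $w=tp_\lambda'/p_\lambda$ and $c=\deg p_\lambda$.

(3) The derivation $D$ preserves the lattice of integer polynomials in $\operatorname{span}_{\mathbb Q}\{D^jf\}$. So the roots of $q$ are algebraic integers.

Eigenfunctions of $D$ with $\mathbb Q$-linearly independent eigenvalues are algebraically independent, because distinct monomials in them have distinct eigenvalues. Hence the roots span a $\mathbb Q$-space of dimension at most $n$. The Galois group of $q$ acts faithfully on this space. By Minkowski's lemma, a finite subgroup of $GL_n(\mathbb Q)$ embeds in $GL_n(\mathbb F_3)$, so its order is at most $3^{n^2}$. ∎

*Proof of Lemma 4.* Run the following procedure for each $f=x_i$. Whenever a computed set $\Sigma$ is not a nonempty finite subset of $\mathbb C\times\mathbb N$, reject.

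1. Compute $\Sigma(f)$ and an integer $R$ that bounds $|\lambda|$ on it.
2. Compute an upper bound $N$ for the number of algebraic integers of degree at most $3^{n^2}$ whose conjugates all have modulus at most $R$. This is possible because their minimal polynomials have bounded integer coefficients.
3. While $f\ne0$, and for at most $N$ rounds, compute $\Sigma(f)$ and replace $f$ by $h(D)f$, where
$$h(s)=\prod_{(\lambda,c)\in\Sigma(f)}(s-\lambda)^{c+1}.$$
This polynomial has rational coefficients because $\Sigma(f)$ is defined over $\mathbb Q$.

Accept if and only if every $x_i$ is reduced to zero.

If the procedure accepts, each $x_i$ is annihilated by a nonzero polynomial in $D$. By the Leibniz rule, $D$ is locally finite.

Conversely, let $D$ be locally finite. By Lemma 5, no set $\Sigma$ causes rejection, and the polynomial $q$ attached to $x_i$ has at most $N$ distinct roots. Each round replaces $q$ by $q/\gcd(q,h)$. By part 2 of Lemma 5, this removes at least one root completely. So $f$ reaches zero within $N$ rounds, and the procedure accepts. ∎
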